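# On the Global Convergence of Robust Losses for Stochastic Gradient Descent: Clean-Label Rates from Noisy Labels under Log-Concave Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded nonconvex losses are used to protect Stochastic Gradient Descent (SGD) from noisy labels. However, convergence to a stationary point says little about the resulting classifier. In this paper, we study a homogeneous linear target of bounded norm under centered log-concave features, with an arbitrary covariance in finite or infinite dimension. An adversary controls the labels of a random fraction $\nu<1/2$ of the sample. For symmetric robust losses such as the sigmoid, with a suitable ridge penalty, we prove that every stationary point of the training objective is accurate, up to a sign that the training loss reveals. If the covariance eigenvalues decay as $j^{-a}$ with $a>1$, the error is $O(n^{-a/(a+2)})$. Up to a constant, no learner does better in the worst case even with $n$ clean labels. Projected SGD with a constant learning rate approaches this error at the rate $O(1/T)$ from any feasible starting point. For Gaussian features, ridge-regularized convex losses that are bounded below, and Lipschitz or smooth, have a strictly worse exponent under random flips. For Gaussian features we also treat asymmetric losses, and find that the guarantee for the Reversed Gompertz Loss has a sharp noise threshold of about $21.6\%$.

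## 1 Introduction

SGD is the usual way to train a large linear classifier, because each update touches a single example. Its training labels often come from crowdsourcing or from user behavior, and many of them are wrong. A convex loss gives its largest gradients to the examples that disagree most with the classifier, so wrong labels keep disturbing the updates.

Han, Tsang and Chen [1] proposed to run SGD on a ridge penalty plus a bounded, smooth and decreasing loss. Their two examples are the Smooth Ramp Loss and the Reversed Gompertz Loss. They state an $O(1/T)$ rate for the objective value near a local minimum, assuming local strong convexity and non-increasing updates. This leaves the main question open: does SGD on such a loss find a good classifier, and how much accuracy does the noise cost?

We show that, for log-concave features with a power-law spectrum, the noise costs only a constant factor. The idea is as follows. Along the target direction, a bounded loss at a vector of length $R$ behaves like the 0-1 loss up to an error of order $1/R$, while the penalty is of order $\lambda R^2$. With $\lambda=\varepsilon^3$, the two terms balance at $R\approx1/\varepsilon$. Only a fraction of about $\varepsilon$ of the examples, those near the current boundary, then have a noticeable gradient. Every correct label among them pushes toward the target, and correct labels are the majority.

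The difficulty is that this push is only of order $\varepsilon^2$. At the optimal accuracy it is far below $n^{-1/2}$, so ordinary uniform convergence of gradients cannot detect it. We instead control the gradient along just two directions, the target and the current vector, and we control it in relative terms. Our contributions are the following.

1. We prove that every approximate stationary point of the empirical objective has error $O(\varepsilon)$, up to sign, once $n\varepsilon$ exceeds a constant times $\log\det(I+\Sigma/\varepsilon^2)+\log^2 n$ (Theorem 1). We also prove a global $O(1/T)$ bound on the test error of projected SGD (Theorem 2). Both results concern bounded-norm targets and centered log-concave features, and hold for symmetric losses at every noise rate below $1/2$.
2. For Gaussian features, we extend both theorems to asymmetric losses below an explicit noise tolerance. For the Reversed Gompertz Loss this tolerance is exact (Theorem 3).
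3. For power-law spectra, we show that the rate equals the minimax rate for clean labels (Theorem 4). For Gaussian features with random flips, we show that ridge-regularized hinge, logistic and squared losses are polynomially slower (Theorem 5).

## 2 Related Works

First, our work concerns the landscape of nonconvex losses. The closest results are due to Diakonikolas, Kontonis, Tzamos and Zarifis [2,3]. For isotropic well-behaved features, they show that stationary points of the *population* sigmoid risk on the unit sphere are close to the target, up to sign, under Massart noise or adversarial label noise. Their SGD methods use $\tilde O(d/\varepsilon^4)$ examples. Wang et al. [4] treat population landscapes for further losses. For *empirical* landscapes, uniform convergence of gradients [5,6] works at the scale $n^{-1/2}$, and precise results are available when $n$ is proportional to $d$ [7,8]. Theorem 1 concerns the empirical objective. It needs $\tilde O(d/\varepsilon)$ examples in the isotropic case, and it assumes neither isotropy nor finite dimension.

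Second, our work concerns fast rates under label noise. Such rates are classical for global minimizers of the 0-1 loss and of ramp-type losses [9,10], which are hard to compute in general. For isotropic features, specialized algorithms that localize in stages use $\tilde O(d/\varepsilon)$ examples at a fixed noise rate [11,12,13]. Thus the isotropic rate itself is not new. One could try to adapt these algorithms to other spectra by truncating and whitening the features. We show that one fixed objective suffices without those steps, and that it loses no logarithm for power laws. Cui et al. [14] derived the exponent $a/(a+2)$ for the maximum-margin classifier on clean Gaussian data, using methods of statistical physics. Buna et al. [15] obtain minimax rates with flipped labels in a different model, the Gaussian mixture.

Finally, our work concerns the choice of the loss. Symmetric losses are known to tolerate uniform noise [16], and convex losses are known to fail in the worst case [17,18]. We borrow several ideas. Measuring progress by the target margin inside a band around the current boundary comes from [12,13]. Our SGD argument is a form of proxy convexity [19]. Gaussian smoothing combined with a PAC-Bayes inequality follows [20,21,22]. Our lower bound for clean labels extends the finite-dimensional bounds of [23,24].

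## 3 Robust Losses at the Clean-Label Rate

This section defines the model and the losses, and then states the convergence and robustness results. All proofs are in the supplementary materials.

### 3.1 Notations and Definitions

Let $\mathcal H$ be a separable Hilbert space of dimension at least two.

**Definition 1 (Log-concave features).** The feature vector $x\in\mathcal H$ has mean zero, satisfies $\mathbb E\|x\|^2<\infty$, and has log-concave finite-dimensional projections. Its covariance $\Sigma$ has an orthonormal eigenbasis $e_1,e_2,\dots$ with eigenvalues $1\ge\mu_1\ge\mu_2\ge\dots>0$.

Write $\|w\|_\Sigma^2=\mathbb E\langle w,x\rangle^2$. The target $w^*$ satisfies $\|w^*\|_\Sigma=1$ and $\|w^*\|\le B$, so $B\ge1$. The error of $w\neq0$ is
$$\operatorname{err}(w)=\mathbb P\big(\operatorname{sign}\langle w,x\rangle\ne\operatorname{sign}\langle w^*,x\rangle\big),$$
and $\operatorname{err}(0)=1$. The spectrum enters our bounds through the log-determinant
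$$\Gamma(\varepsilon)=\sum_j\log(1+\mu_j/\varepsilon^2).$$

**Definition 2 (Noisy labels).** The features $x_1,\dots,x_n$ are independent copies of $x$. Each example is *marked* with probability $\nu$, independently of everything else. A labeling $y\in\{-1,1\}^n$ is *admissible* if $y_i=\operatorname{sign}\langle w^*,x_i\rangle$ for all but at most $m$ of the unmarked examples.

Our upper bounds hold for all admissible labelings at once. The marked examples may therefore be labeled by colluding annotators who see the whole sample. Uniform flips and Massart noise, where $x$ is flipped with a probability $\nu(x)\le\nu$, are special cases with $m=0$.

As in [1], the training objective is
$$G(w)=\hat L(w)+\frac\lambda2\|w\|^2,\qquad \hat L(w)=\frac1n\sum_{i=1}^n r\big(y_i\langle w,x_i\rangle\big).\tag{1}$$
We call $w$ *oriented* if $\hat L(w)\le\hat L(-w)$. At least one of $w$ and $-w$ is oriented.

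### 3.2 A Family of Robust Losses

**Definition 3.** A twice continuously differentiable loss $r$ is *robust* if $\psi=-r'$ is positive and, for some $L\ge1$,
$$(1+|z|)\psi(z)+|\psi'(z)|\le Le^{-|z|/L}\quad\text{for all }z.$$
It is *symmetric* if $\psi$ is even. With $A_\pm(s)=\int_0^s z\,\psi(\pm z)\,dz$, its *tolerance* is
$$\nu_r=\inf_{s>0}\frac{\min\{A_+(s),A_-(s)\}}{A_+(s)+A_-(s)}.$$

*Remark 1.* A robust loss is bounded and decreasing. No local convexity is assumed. Symmetric losses have $\nu_r=1/2$. If $\psi(z)/\psi(-z)$ is monotone on $[0,\infty)$, then $A_+(s)/A_-(s)$ moves monotonically away from $1$, and the infimum is the limit as $s\to\infty$.

Both losses of [1] are robust and have this monotonicity. The first is the Smooth Ramp Loss $r(z)=(1-s^*)/(1+e^{\alpha_0(z+\beta_0)})$, where $s^*<1$ and $\alpha_0>0$. Here $A_\pm(\infty)$ is proportional to $\log(1+e^{\mp\alpha_0\beta_0})$, so
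$$\nu_r=\frac{\log(1+e^{-|\alpha_0\beta_0|})}{|\alpha_0\beta_0|+2\log(1+e^{-|\alpha_0\beta_0|})}.$$
For $\beta_0=0$ this is the symmetric sigmoid loss. The three settings used in [1] have tolerances of about $0.343$, $0.478$ and $0.254$.

The second is the Reversed Gompertz Loss $r(z)=\exp(-e^{c^*z})$, where $c^*>0$. Here $\psi(z)/\psi(-z)=\exp(2c^*z-2\sinh c^*z)$ is decreasing. Let $E_1=\int_1^\infty e^{-t}t^{-1}dt$ and let $\gamma_E$ be Euler's constant. Then $c^*A_+(\infty)=E_1$ and $c^*A_-(\infty)=E_1+\gamma_E$, so
$$\nu_r=\frac{E_1}{2E_1+\gamma_E}=0.2159\ldots\tag{2}$$

**Assumption 1.** The loss $r$ is robust and $\nu<\nu_r$. Moreover, either $r$ is symmetric or $x$ is Gaussian.

Algorithm 1 uses the update of [1], without an offset and with sampling by replacement.

> **Algorithm 1: SGD with a robust loss**
>
> **Input:** $\lambda\ge0$, accuracy $\varepsilon$, learning rate $\eta$, number of steps $T$, starting point $w_0$.
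>
> **For** $t=0,\dots,T-1$:
> - Pick $i$ uniformly from $\{1,\dots,n\}$.
> - Compute $w'=w_t-\eta\big[\lambda w_t-\psi(y_i\langle w_t,x_i\rangle)\,y_ix_i\big]$.
> - **Option A:** let $w_{t+1}$ be the projection of $w'$ onto $\{\|w\|\le1/\varepsilon\}$.
> - **Option B:** let $w_{t+1}=w'$.
>
> **Output:** an oriented vector among $\pm w_t$, with $t$ uniform in $\{0,\dots,T-1\}$.

### 3.3 Convergence Analysis

We first show that it does not matter which stationary point an optimizer finds.

**Theorem 1.** *Under Assumption 1, there are constants $C_0$ and $C$, depending only on $r$ and $\nu$, with the following property. Let $\varepsilon,\delta\in(0,1/2]$ satisfy*
$$n\varepsilon\ge C_0\big(\Gamma(\varepsilon)+\log^2(4n/\delta)+m\big),\tag{3}$$
*and let $\lambda=\varepsilon^3$. With probability at least $1-\delta$, for every admissible labeling and every oriented $w\in\mathcal H$,*
$$\|\nabla G(w)\|\le\varepsilon^2\ \text{ or }\ \|\nabla G(-w)\|\le\varepsilon^2\quad\Longrightarrow\quad\operatorname{err}(w)\le CB\varepsilon.$$

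The statement covers the whole space, with no restriction on $\|w\|$. For a symmetric loss, $\hat L(w)+\hat L(-w)=2r(0)$, so every $w$ with $G(w)\le G(0)$ is already oriented.

The next theorem gives a global $O(1/T)$ rate for the test error. The learning rate need not shrink with $\varepsilon$ or $T$.

**Theorem 2.** *Suppose that Assumption 1 and condition (3) hold. Let $0\le\lambda\le\varepsilon^3$ and $0<\eta\le1/\max\{1,\max_i\|x_i\|^2\}$. With probability at least $1-\delta$, the output $\hat w$ of Algorithm 1 satisfies the following for every admissible labeling.*

*(a) With Option A, any $\|w_0\|\le1/\varepsilon$ and any $T\ge1$,*
$$\mathbb E\operatorname{err}(\hat w)\le C\Big(B^2\varepsilon+\frac{B}{\eta\varepsilon^2\,T}\Big).$$

*(b) With Option B, $w_0=0$ and $T=\lceil1/(\eta\varepsilon^3)\rceil$, we have $\operatorname{err}(\hat w)\le C\varepsilon$ with probability at least $0.9$.*

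*The expectation in (a) and the probability in (b) are over the choices of the algorithm. The constants $C_0$ and $C$ depend only on $r$ and $\nu$ in (a), and also on $B$ in (b).*

### 3.4 Robustness Analysis

No learner can handle $\nu\ge1/2$, because the labels can then be made independent of the features. Symmetric losses therefore cover the whole feasible range. An asymmetric loss can fail much earlier.

**Theorem 3.** *Let $r$ be robust, and suppose that*
$$\frac{A_+(\infty)}{A_+(\infty)+A_-(\infty)}<\nu<\frac12.$$
*For $x\sim N(0,I_2)$ and $w^*=e_1$, there are a Massart noise of level at most $\nu$ and a constant $c>0$ with the following property. For any positive sequence $\lambda_n\to0$, with probability tending to one, every global minimizer of $G$ has error at least $c$.*

Global minimizers are stationary and oriented. Hence (2) is a sharp threshold for the Reversed Gompertz Loss with Gaussian features: Theorem 1 holds below it and fails above it. The same is true for the Smooth Ramp Loss with $\beta_0>0$.

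## 4 Comparisons

We compare the guarantee with two baselines. Both comparisons are theorems, and we report no experiments.

### 4.1 The Performance with Clean Labels

**Theorem 4.** *Let $x$ satisfy Definition 1 with $\mu_1=1$, and let $24\le k<\dim\mathcal H$. Consider any learner that knows the law of $x$, receives $n$ correctly labeled examples, and outputs an arbitrary classifier. For some target with $\|w^*\|\le\sqrt2$, its expected error is at least*
$$c\min\{\sqrt{\mu_{k+1}},\,k/n\},$$
*where $c>0$ is universal.*

If $\mu_j=j^{-a}$ with $a>1$, then $\Gamma(\varepsilon)\le\varepsilon^{-2/a}\int_0^\infty\log(1+t^{-a})\,dt$. We solve (3) for $\varepsilon$ with $\delta=1/n$, and take $k\asymp n^{2/(a+2)}$ in Theorem 4.

**Corollary 1.** *Let $\mu_j=j^{-a}$ with $a>1$, fix $B\ge\sqrt2$, and suppose that Assumption 1 holds. For a suitable $\lambda$, with probability at least $1-1/n$, every stationary point of $G$, once oriented, has error*
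$$O\big(n^{-a/(a+2)}+m/n\big).$$
*The minimax error with $n$ clean labels is $\Omega(n^{-a/(a+2)})$.*

For the two other standard spectra in Table 1, the gap is at most one logarithm.

**Table 1.** Orders of the error for $m=0$ and fixed $r$, $\nu$ and $B\ge\sqrt2$.

| Spectrum | Noisy labels, Theorem 1 | Clean labels, lower bound |
|---|---|---|
| $\mu_j=j^{-a}$, $a>1$ | $n^{-a/(a+2)}$ | $n^{-a/(a+2)}$ |
| $\mu_j=e^{1-j}$ | $(\log^2n)/n$ | $(\log n)/n$ |
| $\Sigma=I_d$, $25\le d\le n$ | $(d\log(en/d)+\log^2n)/n$ | $d/n$ |

### 4.2 The Performance of Convex Losses

Nonuniform noise can bias a convex loss [18]. The next theorem shows that even uniform flips worsen its exponent, however $\lambda$ is tuned.

**Theorem 5.** *Let $x$ be Gaussian with $\mu_j=j^{-a}$, $a>1$, and flip each label independently with probability $\nu\in(0,1/2)$. Let $\ell$ be a fixed convex loss that is bounded below and has a negative left derivative at $0$. Assume one of the following:*

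*(a) $\ell'$ is Lipschitz, and $\kappa=a/(2a+2)$;*

*(b) $\ell$ is Lipschitz, and $3a/(4a+6)<\kappa<a/(a+2)$.*

*Then there are $c>0$ and targets $w_n^*$ with $\|w_n^*\|\le\sqrt2$ such that the following holds with probability tending to one. For every $\lambda>0$, the minimizer of (1) with $\ell$ in place of $r$ has error at least $cn^{-\kappa}$.*

Case (a) covers the logistic, squared and squared hinge losses, and case (b) covers the hinge loss. For example, at $a=2$ the sigmoid loss achieves $n^{-1/2}$, whereas the logistic loss cannot beat $n^{-1/3}$ in the worst case.

## 5 Conclusions

For centered log-concave features and bounded-norm targets, a symmetric robust loss with a suitable ridge penalty has only accurate stationary points, up to sign. For power-law spectra their error is minimax optimal even against learners with clean labels, and SGD attains it. For Gaussian features, asymmetric losses share this property below an explicit noise level.

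Some limits remain. Feature maps of the usual kernels are generally not log-concave, so our results cover the Gaussian model of such features and not the kernels themselves. We have not optimized the dependence on $\nu$ and $B$, and we do not know whether the extra logarithm in Table 1 is needed. We also do not treat targets with an offset, for which statistical query lower bounds obstruct fast rates when the classes are very unbalanced [25].

## Supplementary Materials

In Sections A to D, the positive constants $c,C,C_1,C_2,\dots$ depend only on $r$ and $\nu$ unless stated otherwise. They never depend on $C_0$. Unnumbered constants may change from line to line.

### A Population Estimates

We use two known facts.

**Fact 1** [26,27]. There is a universal $U\ge1$ such that every isotropic log-concave density $p$ on $\mathbb R^2$ satisfies $p(g)\le Ue^{-(|g_1|+|g_2|)/U}$ everywhere, and $p\ge1/U$ on $[-1/U,1/U]^2$.

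**Fact 2** (Paouris' inequality, see [28]). A centered log-concave vector $X\in\mathbb R^d$ with covariance at most $I$ satisfies $(\mathbb E\|X\|^q)^{1/q}\le C(\mathbb E\|X\|+q)$ for all $q\ge1$, with $C$ universal.

Let $\theta=\theta(w)\in[0,\pi]$ be the angle between $w$ and $w^*$ in the $\Sigma$ inner product, with $\theta(0)=\pi/2$. Put
$$R=\|w\|_\Sigma,\qquad\rho(w)=1+R,\qquad\sigma(w)=\frac{1+R\sin\theta}{1+R},\qquad\Psi(z)=e^{-|z|/L}.$$
Then $\sigma(-w)=\sigma(w)$ and
$$\max\{\sin\theta,1/\rho\}\le\sigma\le\sin\theta+1/\rho.\tag{4}$$
The quantity $R\sin\theta$ is the $\Sigma$-distance from $w$ to the line through $w^*$. Hence $\log\rho$ is 1-Lipschitz and $\log\sigma$ is 2-Lipschitz for $\|\cdot\|_\Sigma$.

Write $z=\langle w,x\rangle$ and $z^*=\langle w^*,x\rangle$. There is an isotropic log-concave pair $(g_1,g_2)$ with
$$z=Rg_1,\qquad z^*=g_1\cos\theta+g_2\sin\theta.$$
For $w\ne0$ the signs of $z$ and $z^*$ differ on a double wedge of angle $\theta$. Fact 1 therefore gives, with universal constants,
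$$c\,\theta(w)\le\operatorname{err}(w)\le C\,\theta(w).\tag{5}$$

Let $\tilde y=-\operatorname{sign}z^*$ for a marked example, and $\tilde y=\operatorname{sign}z^*$ otherwise. Define
$$f_w(x,y)=\frac{\psi(yz)\,yz^*}{\sigma(w)},\qquad M_w(x)=\frac{\Psi(z)|z^*|}{\sigma(w)}.$$
Definition 3 gives $|f_w|\le LM_w$.

**Lemma 1.** *Under Assumption 1, for every $w$,*
$$\mathbb E\Psi(z)\le\frac C\rho,\qquad\mathbb E\big[e^{M_w/(2U)}-1\big]\le\frac C\rho,\qquad\mathbb Ef_w(x,\tilde y)\ge\frac c\rho.$$

*Proof.* The first bound follows by integrating the upper bound of Fact 1.

For the second, (4) gives $|z^*|/\sigma\le\rho|g_1|+|g_2|=|z|+|g_1|+|g_2|$. Hence
$$M_w\le\Psi(z)^{1/2}\,(2L+|g_1|+|g_2|).$$
For $0\le t\le1$, convexity gives $e^{tY}-1\le te^Y$. Applying this with $t=\Psi(z)^{1/2}$ and using Fact 1,
$$\mathbb E\big[e^{M_w/(2U)}-1\big]\le C\int e^{-R|g_1|/(2L)-|g_1|/(2U)}\,dg_1\le C/\rho.$$

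For the third, split $\psi=\psi_e+\psi_o$ into its even and odd parts. Averaging over the mark gives
$$\sigma\,\mathbb Ef_w=(1-2\nu)\,\mathbb E[\psi_e(z)|z^*|]+\mathbb E[\psi_o(z)z^*].$$
We claim that
$$|\mathbb E[\psi_o(z)z^*]|\le(1-2\nu_r)\,\mathbb E[\psi_e(z)|z^*|].\tag{6}$$
This is trivial if $r$ is symmetric or $R=0$. Otherwise $g_1$ and $g_2$ are independent standard Gaussians. The definition of $\nu_r$ says that, for all $s>0$,
$$\Big|\int_{-s}^s t\,\psi_o(t)\,dt\Big|\le(1-2\nu_r)\int_{-s}^s|t|\,\psi_e(t)\,dt.$$
A centered Gaussian is a mixture of uniform laws on symmetric intervals. Thus $|\mathbb E[\psi_o(z)g_1]|\le(1-2\nu_r)\mathbb E[\psi_e(z)|g_1|]$. Also $\mathbb E[z^*\mid g_1]=g_1\cos\theta$ and $\mathbb E[|z^*|\mid g_1]\ge|g_1\cos\theta|$. This proves (6), and so
$$\sigma\,\mathbb Ef_w\ge2(\nu_r-\nu)\,\mathbb E[\psi_e(z)|z^*|].$$

Restrict the last expectation to the rectangle $|g_1|\le1/(U\rho)$, $|g_2|\le1/U$. Its area is $4/(U^2\rho)$. On it the density is at least $1/U$, and $\psi_e(z)\ge c$ because $|z|\le1$. By Jensen's inequality and (4), the average of $|z^*|$ over the rectangle is at least
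$$\frac1{2U}\max\Big\{\frac{|\cos\theta|}\rho,\ \sin\theta\Big\}\ge\frac\sigma{6U}.$$
This gives $\mathbb Ef_w\ge c/\rho$. ∎

### B Uniform Empirical Estimates

Put
$$K=\Gamma(\varepsilon)+\log^2(4n/\delta),\qquad D(w)=\frac{K(1+\varepsilon^2\|w\|^2)+m}{n}.$$

**Lemma 2.** *Under Assumption 1, with probability at least $1-\delta$, every admissible labeling and every $w\in\mathcal H$ satisfy*
$$-\langle\nabla\hat L(w),w^*\rangle\ge\sigma(w)\Big(\frac c{\rho(w)}-CD(w)\Big),\tag{7}$$
$$\frac1n\sum_i\Psi(\langle w,x_i\rangle)\le C\Big(\frac1{\rho(w)}+D(w)\Big),\tag{8}$$
$$\hat L(-w)-\hat L(w)\ge c-C\Big(\theta(w)+\frac1{\rho(w)}+D(w)\Big).\tag{9}$$

The sampling error in (7) is multiplied by $\sigma(w)$. This is what makes the fast rate possible.

*Proof.* **Step 1: reduction to finite dimension.** Take increasing finite-dimensional subspaces $\mathcal H_d$, of dimension at least two, that contain $w^*$ and have dense union. Projecting the features onto $\mathcal H_d$ preserves log-concavity and the true labels. By the Courant–Fischer theorem, it does not increase $\Gamma$.

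The argument below uses only that $K$ is at least $\Gamma(\varepsilon)+\log^2(4n/\delta)$. So, with $K$ fixed, it shows that (7)–(9) hold on $\mathcal H_d$ with probability at least $1-\delta$. These events decrease with $d$, and on their intersection the inequalities extend to $\mathcal H$ by continuity. We may thus assume that $\mathcal H$ has finite dimension.

**Step 2: smoothing.** Let $A=(\Sigma+\varepsilon^2I)^{-1}$. The vector $A^{1/2}x$ is log-concave, has covariance at most $I$, and has second moment $\operatorname{tr}(A\Sigma)\le\Gamma(\varepsilon)$. Apply Fact 2 with $q=\log(4n/\delta)$, Markov's inequality and a union bound. With probability at least $1-\delta/4$,
$$\langle x_i,Ax_i\rangle\le CK\quad\text{for all }i.\tag{10}$$

Let $s\in(0,1]$ be a constant to be chosen. Define
$$Q_w=N\Big(w,\frac{s^2}KA\Big),\qquad P=N\Big(0,\frac{s^2}{K\varepsilon^2}I\Big).$$
The formula for the divergence between two Gaussians gives
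$$\mathrm{KL}(Q_w\|P)\le\frac{\Gamma(\varepsilon)}2+\frac{K\varepsilon^2\|w\|^2}{2s^2}.$$

Let $H_v$ be a fixed family of functions of one example and its mark. Markov's inequality and the Donsker–Varadhan formula give the usual PAC-Bayes bound. With probability at least $1-\delta/4$, for all $w$,
$$\frac1n\sum_i\mathbb E_{v\sim Q_w}H_v(x_i,\tilde y_i)\le\mathbb E_{v\sim Q_w}\log\mathbb Ee^{H_v}+\frac{D(w)}{s^2}.\tag{11}$$
Here we used $\mathrm{KL}(Q_w\|P)+\log(4/\delta)\le nD(w)/s^2$. We apply (11) to three families.

Write $v=w+\xi$ and $J_i=|\langle\xi,x_i\rangle|+2\|\xi\|_\Sigma$. Under (10), $\langle\xi,x_i\rangle$ is Gaussian with variance at most $Cs^2$. Moreover, $\|\xi\|_\Sigma^2$ is a weighted sum of squared standard Gaussians with total weight at most $s^2$. So Jensen's inequality gives $\mathbb E_ve^{\|\xi\|_\Sigma^2/(4s^2)}\le\sqrt2$. It follows that
$$\mathbb E_ve^{J_i}\le C,\qquad\mathbb E_ve^{-J_i}\ge c,\qquad\mathbb E_v[J_ie^{J_i}]\le Cs,$$
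with constants independent of $s$.

Along the segment from $w$ to $v$, each of $\Psi(\langle\cdot,x_i\rangle)$, $M_\cdot(x_i)$ and $\rho$ changes by a factor between $e^{-J_i}$ and $e^{J_i}$. Differentiating along the segment gives $|f_v-f_w|\le LJ_ie^{J_i}M_w$ at $x_i$. Therefore, at every sample point and for every $w$,
$$M_w\le C\,\mathbb E_vM_v,\qquad f_w\ge\mathbb E_v[f_v-C_1sM_v],\qquad\Psi(\langle w,x_i\rangle)\le C\,\mathbb E_v\Psi(\langle v,x_i\rangle).\tag{12}$$
Likewise,
$$c/\rho(w)\le\mathbb E_v[1/\rho(v)]\le C/\rho(w).\tag{13}$$

**Step 3: proof of (7).** The left side of (7) equals $\sigma(w)\,n^{-1}\sum_if_w(x_i,y_i)$. The function $f_w$ is nonnegative for a correct label and nonpositive for a wrong one. Hence $f_w(x_i,y_i)\ge f_w(x_i,\tilde y_i)$ for all but at most $m$ indices. At each exceptional index, and for any $\Lambda\ge1$, the deficit is at most
$$2LM_w\le C_2\big(\Lambda+\mathbb E_v(M_v-\Lambda)_+\big).$$
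Put $h_v=f_v-C_1sM_v-C_2(M_v-\Lambda)_+$. By (12), every admissible labeling satisfies
$$\sum_if_w(x_i,y_i)\ge\sum_i\mathbb E_vh_v(x_i,\tilde y_i)-C_2\Lambda m.\tag{14}$$

Lemma 1 gives $\mathbb EM_v\le C/\rho(v)$ and $\mathbb E(M_v-\Lambda)_+\le\mathbb EM_v^2/\Lambda\le C/(\Lambda\rho(v))$. For $s$ small and $\Lambda$ large, it follows that $\mathbb Eh_v\ge c/\rho(v)$ for all $v$.

Since $|h_v|\le CM_v$, Lemma 1 also gives $\mathbb E[h_v^2e^{\beta|h_v|}]\le C/\rho(v)$ for all small $\beta>0$. Thus, for a small constant $\beta$,
$$\log\mathbb Ee^{-\beta h_v}\le-\beta\,\mathbb Eh_v+\beta^2\,\mathbb E[h_v^2e^{\beta|h_v|}]\le-\frac{c\beta}{\rho(v)}.$$
Apply (11) with $H_v=-\beta h_v$. Together with (13) and (14), this proves (7).

**Step 4: proof of (8).** Take $H_v=\Psi(\langle v,x\rangle)\in[0,1]$. Then $\log\mathbb Ee^{H_v}\le2\mathbb EH_v\le C/\rho(v)$. Now (11), (12) and (13) give (8).

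**Step 5: proof of (9).** The function $\chi(z)=r(-z)-r(z)$ is odd, increasing, bounded and Lipschitz. The left side of (9) equals $n^{-1}\sum_iy_i\chi(\langle w,x_i\rangle)$.

Let $b_w=-|\chi(z)|$ for a marked example, and $b_w=\operatorname{sign}(z^*)\chi(z)$ otherwise. For every admissible labeling, the left side of (9) is at least the sample mean of $b_w$ minus $Cm/n$. Since $\mathbb P(|z|\le1)\le C/\rho$, (5) gives
$$\mathbb Eb_w\ge(1-2\nu)\,\mathbb E|\chi(z)|-2\|\chi\|_\infty\operatorname{err}(w)\ge c-C(\theta+1/\rho).$$

Because $\chi$ is Lipschitz, replacing $b_w$ by $\mathbb E_vb_v$ changes its sample mean and its population mean by at most $Cs$. Hoeffding's lemma gives $\log\mathbb Ee^{-\beta b_v}\le-\beta\mathbb Eb_v+C\beta^2$. By (11) with $H_v=-\beta b_v$, the sample mean of $b_w$ is at least
$$c-C(\theta+1/\rho+s+\beta)-D(w)/(\beta s^2).$$
Choosing $s$ and $\beta$ small enough for both this step and Step 3 proves (9).

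The four failure probabilities sum to $\delta$. ∎

On the event of Lemma 2,
$$\operatorname{err}(w)\le C\big(\sigma(w)+D(w)\big)\quad\text{for every oriented }w.\tag{15}$$
If $\theta(w)\le\pi/2$, this follows from (4) and (5). Otherwise $\theta(-w)\le\frac\pi2\sigma(w)$. Applying (9) to $-w$ then gives $0\ge c-C(\sigma(w)+D(w))$. So $\sigma(w)+D(w)$ is at least a constant, and (15) holds again.

### C Proof of Theorem 1

Work on the event of Lemma 2. Both $\sigma$ and $D$ are even in $w$. By (15), it suffices to show that $\|\nabla G(w)\|\le\varepsilon^2$ implies $\sigma(w)+D(w)\le CB\varepsilon$.

Let $u=\varepsilon\|w\|$. Condition (3) gives
$$D(w)\le\varepsilon(1+u^2)/C_0.\tag{16}$$

We first test the gradient against $w$. Since $|z|\psi(z)\le L\Psi(z)$, (8) gives
$$\varepsilon u^2=\lambda\|w\|^2=\langle\nabla G(w),w\rangle-\langle\nabla\hat L(w),w\rangle\le\varepsilon u+\frac C\rho+\frac C{C_0}\varepsilon(1+u^2).$$
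Take $C_0\ge4C$. If $u\ge2$, this yields $\frac3{16}\varepsilon u^2\le C/\rho$. If $u\le2$, then $\varepsilon\rho\le\varepsilon+u\le3$, because $\mu_1\le1$. In both cases,
$$\varepsilon\rho\,(1+u^2)\le C_3.\tag{17}$$

We now test the gradient against $w^*$. By (16) and (17), $D(w)\le C_3/(C_0\rho)$. For large $C_0$, (7) therefore gives
$$\frac{c\,\sigma}\rho\le-\langle\nabla\hat L(w),w^*\rangle=\langle\lambda w-\nabla G(w),w^*\rangle\le B\varepsilon^2(1+u).$$
Hence $\sigma\le CB\varepsilon\cdot\varepsilon\rho(1+u)\le CB\varepsilon$, by (17). Finally, $D(w)\le1/\rho\le\sigma$ once $C_0\ge C_3$. ∎

### D Proof of Theorem 2

Work on the event of Lemma 2 and fix an admissible labeling. Let $w^\circ=w^*/(B\varepsilon)$, so that $\|w^\circ\|\le1/\varepsilon$.

Fix $u_0\ge1$ and consider a point with $\|w\|\le u_0/\varepsilon$. Then $\rho\le2u_0/\varepsilon$, and (16) gives $D(w)\le4u_0^3/(C_0\rho)$. If $C_0\ge Cu_0^3$, then (7) and (8) give
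$$-\langle\nabla\hat L(w),w^\circ\rangle\ge\frac{c\,\sigma}{B\varepsilon\rho},\qquad|\langle\nabla\hat L(w),w\rangle|+\frac1n\sum_i\psi(y_i\langle w,x_i\rangle)^2\le\frac C\rho,$$
with constants independent of $u_0$.

Let $g$ be the stochastic gradient at $w$, and let $w'=w-\eta g$. The conditions on $\eta$ and $\lambda$ give $\eta\,\mathbb E\|g\|^2\le\lambda\|w\|^2+C/\rho$. Also
$$\lambda\big(\|w\|^2-2\langle w,w^\circ\rangle\big)\ge-\lambda\|w^\circ\|^2\ge-\varepsilon.$$
Expanding the square, we obtain
$$\frac{\|w-w^\circ\|^2-\mathbb E\|w'-w^\circ\|^2}\eta\ge\frac1\rho\Big(\frac{c\,\sigma}{B\varepsilon}-C_4\Big)-\varepsilon.$$

If $c\sigma\ge2C_4B\varepsilon$, the first term on the right is at least $c\sigma/(4Bu_0)$. Otherwise $1/\rho\le\sigma\le CB\varepsilon$, and that term is at least $-CB\varepsilon$. In both cases,
$$\mathbb E\|w'-w^\circ\|^2\le\|w-w^\circ\|^2-\eta\Big(\frac{c\,\sigma(w)}{Bu_0}-CB\varepsilon\Big).\tag{18}$$

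**Part (a).** Take $u_0=1$. Projection does not increase the distance to $w^\circ$, and $\|w_0-w^\circ\|\le2/\varepsilon$. Summing (18) gives
$$\frac1T\sum_{t<T}\mathbb E\,\sigma(w_t)\le C\Big(B^2\varepsilon+\frac B{\eta\varepsilon^2T}\Big).$$
Since $D(w_t)\le\varepsilon$, the claim follows from (15).

**Part (b).** Let $S$ be the smaller of $T$ and the first time at which $\|w_t\|>u_0/\varepsilon$. We have $\eta\varepsilon^3T\in[1,2]$. Summing (18) up to the stopping time $S$ gives
$$\mathbb E\|w_S-w^\circ\|^2+\frac{c\eta}{Bu_0}\,\mathbb E\sum_{t<S}\sigma(w_t)\le\frac{CB}{\varepsilon^2}.$$
If $S<T$, then $\|w_S-w^\circ\|\ge(u_0-1)/\varepsilon$. Choose $u_0$, depending on $B$, so that $\mathbb P(S<T)\le CB/(u_0-1)^2\le1/20$.

For the random output index $t$, the same bound gives $\mathbb E[\sigma(w_t)\mathbf 1_{t<S}]\le CB^2u_0\varepsilon$. By Markov's inequality, with probability at least $0.9$ we have $S=T$ and $\sigma(w_t)\le20CB^2u_0\varepsilon$. On this event $D(w_t)\le\varepsilon$, and (15) finishes the proof. ∎

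### E Proof of Theorem 3

Choose $\nu_0$ strictly between $A_+(\infty)/(A_+(\infty)+A_-(\infty))$ and $\nu$. Let $\gamma=\min\{\nu_0,\nu-\nu_0\}$, and flip the label of $x=(g_1,g_2)$ with probability $\nu_0+\gamma\operatorname{sign}(g_1g_2)$. Let $\mathcal L$ be the population risk.

Along the target direction,
$$l(R):=\mathcal L(Re_1)=\mathbb E\big[(1-\nu_0)\,r(R|g_1|)+\nu_0\,r(-R|g_1|)\big].$$
A change of variables and dominated convergence give
$$\lim_{R\to\infty}R^2l'(R)=\sqrt{2/\pi}\,\big[\nu_0A_-(\infty)-(1-\nu_0)A_+(\infty)\big]>0.$$
So $l$ attains its minimum over $[0,\infty)$ at a finite $R_0$. At $R_0e_1$, the derivative of $\mathcal L$ in the direction $e_2$ is
$$\gamma\,\mathbb E\big[|g_2|\,(\psi(R_0g_1)+\psi(-R_0g_1))\big]>0.$$
Hence some fixed $\bar w$ satisfies $\mathcal L(\bar w)<\min l$.

Now write $r(z)=r(\infty)+\int\psi(t)\mathbf 1\{z\le t\}\,dt$. This representation has two consequences.

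First, for a unit vector $u$,
$$\sup_{R\ge0}|\mathcal L(Ru)-l(R)|\le2\|\psi\|_1\sup_t\mathbb P\big(t\text{ lies between }\langle u,x\rangle\text{ and }g_1\big),$$
and the right side tends to zero as $u\to e_1$. So there are $\theta_0,c_1>0$ such that $\mathcal L(w)\ge\mathcal L(\bar w)+c_1$ whenever $\theta(w)\le\theta_0$.

Second, halfplanes in the variable $yx$ form a VC class, so $\sup_w|\hat L(w)-\mathcal L(w)|\to0$ in probability.

A global minimizer $w$ has $\hat L(w)\le\hat L(\bar w)+\lambda_n\|\bar w\|^2/2$. Therefore $\theta(w)>\theta_0$ with probability tending to one, and (5) applies. ∎

### F Proof of Theorem 4

Let $\tau=\min\{\sqrt{\mu_{k+1}},\,c_1k/n\}\le1$, where $c_1$ is a small universal constant. Draw $\omega$ uniformly from $\{-1,1\}^k$, and set
$$w_\omega=\frac1{\sqrt{1+\tau^2}}\Big(e_1+\frac\tau{\sqrt k}\sum_{j=1}^k\frac{\omega_je_{j+1}}{\sqrt{\mu_{j+1}}}\Big).$$
Then $\|w_\omega\|_\Sigma=1$ and $\|w_\omega\|\le\sqrt2$. If $\omega$ and $\omega'$ differ in at least $k/4$ places, then $\|w_\omega-w_{\omega'}\|_\Sigma\ge\tau/2$. By (5), the two classifiers then disagree with probability at least $c\tau$.

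We bound the information carried by one label. Let $g_j=\langle x,e_j\rangle/\sqrt{\mu_j}$ and $V=k^{-1}\sum_{j=2}^{k+1}g_j^2$. Given $x$, Hoeffding's inequality shows that the label differs from $\operatorname{sign}g_1$ with probability at most $\exp(-g_1^2/(2\tau^2V))$. The binary entropy of $p$ is at most $2\sqrt p$. Thus the entropy of the label given $x$ is at most
$$2\exp\Big(-\frac{g_1^2}{4\tau^2V}\Big)\le\frac{8\tau^2V}{\tau^2V+g_1^2}\le\frac{8\tau^2(1+V)}{\tau^2+g_1^2}.$$
By Fact 1, applied to each pair $(g_1,g_j)$, the expectation of the last expression is at most $C\tau$. So the mutual information between $\omega$ and the sample is at most $Cn\tau\le k/32$.

Given the learner's classifier, let $\hat\omega$ minimize its disagreement with $w_{\hat\omega}$. A Hamming ball of radius $k/4$ has measure at most $e^{-k/8}$. By Fano's inequality, $\hat\omega$ is within distance $k/4$ of $\omega$ with probability at most
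$$\frac{k/32+\log2}{k/8}<\frac12.$$
Otherwise, the triangle inequality shows that the learner's error is at least $c\tau/2$. The expected error, averaged over $\omega$, is therefore at least $c\tau/4$. ∎

### G Proof of Theorem 5

Here constants may depend on $a$, $\nu$, $\ell$ and $\kappa$. Each probabilistic estimate holds with probability tending to one, on an event that does not depend on $\lambda$. We use Gaussian concentration and the standard bounds on extreme singular values of Gaussian matrices [29].

Let
$$k=\lceil n^{2\kappa/a}\rceil,\qquad\tau=\sqrt{\mu_k}\asymp n^{-\kappa},\qquad\zeta=\sqrt{k/n},\qquad w^*=\sqrt{1-\tau^2}\,e_1+e_k.$$
In both cases $k=o(n)$, and $\tau\le\zeta$ for large $n$.

Let $Z_j\in\mathbb R^n$ have entries $y_i\langle x_i,e_j\rangle/\sqrt{\mu_j}$, and put
$$\mathbf t=\sqrt{1-\tau^2}\,Z_1+\tau Z_k,\qquad N=-\tau Z_1+\sqrt{1-\tau^2}\,Z_k.$$
The entries $t_i$ are independent. Each is the absolute value of a standard Gaussian, negated with probability $\nu$. The vectors $N$ and $Z_j$, for $j\ne1,k$, are independent standard Gaussian vectors, and they are independent of $\mathbf t$. Let $Z$ be the matrix with columns $Z_{k+1},\dots,Z_{2k}$. Let $\phi$ be minus the left derivative of $\ell$, so that $\phi$ is non-increasing and $\phi(0)>0$.

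Let $w$ be the minimizer for some $\lambda>0$, and let $\mathbf z=(y_i\langle w,x_i\rangle)_i$. By optimality, there is a vector $\mathbf u$ with $u_i\in-\partial\ell(z_i)$ such that
$$\lambda w_j=\sqrt{\mu_j}\,\langle Z_j,\mathbf u\rangle/n\quad\text{for all }j.\tag{19}$$

Suppose that $\theta(w)\le\gamma\tau$, where $\gamma\le1/4$ is a constant. Then $w=Rw^*+\Delta$ with $R>0$ and $\|\Delta\|_\Sigma\le2\gamma\tau R$. We derive a contradiction for small $\gamma$, which proves the theorem by (5). The constants below do not depend on $\gamma$.

**Step 1: the training margins are close to $R\mathbf t$.** We have $\mathbf z-R\mathbf t=\sum_j\sqrt{\mu_j}\Delta_jZ_j$. The terms with $j\le n$ contribute a vector of norm at most $3\sqrt n\|\Delta\|_\Sigma$.

For $j>n$ we have $\Delta_j=w_j$. Since $\sum_{j>n}\mu_j\le Cn\mu_n$, Chevet's inequality and Gaussian concentration give $\|\sum_{j>n}\mu_jZ_jZ_j^\top\|\le Cn\mu_n$. By (19), these terms contribute a vector of norm at most $C\mu_n\|\mathbf u\|/\lambda$.

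On the other hand, the smallest singular value of a $4n\times n$ Gaussian matrix is at least $\sqrt n/2$. So (19) also gives
$$\|\Delta\|_\Sigma^2\ge\frac1{\lambda^2n^2}\sum_{n<j\le5n}\mu_j^2\langle Z_j,\mathbf u\rangle^2\ge\frac{c\,\mu_n^2\|\mathbf u\|^2}{\lambda^2n}.$$
Combining these bounds,
$$\|\mathbf z-R\mathbf t\|\le C\sqrt n\,\|\Delta\|_\Sigma\le C\gamma\tau R\sqrt n.\tag{20}$$

**Step 2: $R$ is bounded.** Convexity gives $\ell(z)\ge\inf\ell+\phi(0)z_-$, where $z_-=\max\{-z,0\}$. Comparing the objective at $w$ and at $0$ gives $n^{-1}\sum_i(z_i)_-\le C$. Since $\nu>0$, (20) shows that the same mean is at least $cR$. Hence $R\le R_0$ for a constant $R_0$.

**Step 3: the ideal weights $\phi(R\mathbf t)$.** For $0\le R\le R_0$, we have
$$c\sqrt n\le\|\phi(R\mathbf t)\|\le C\sqrt n.$$
The lower bound comes from the entries with $t_i<0$.

Each coordinate of $\phi(R\mathbf t)$ is monotone in $R$, and their total variation is at most $Cn$. So this family of vectors has a 1-net of size at most $Cn$ that depends only on $\mathbf t$. Condition on $\mathbf t$ and apply Gaussian concentration at each net point, where the failure probability is $O(e^{-ck})$. Rounding to the net costs $O(\sqrt n)=o(\zeta n)$. Thus, uniformly in $R\le R_0$,
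$$|\langle N,\phi(R\mathbf t)\rangle|\le\zeta n,\qquad\|Z^\top\phi(R\mathbf t)\|\ge c\,\zeta n.\tag{21}$$

**Step 4: the actual weights.** Let $\mathbf v=\mathbf u-\phi(R\mathbf t)$. We claim that $\|\mathbf u\|\le C\sqrt n$ and
$$|\langle N,\mathbf v\rangle|+\|Z^\top\mathbf v\|\le(C\gamma+o(1))\,\zeta n.\tag{22}$$

In case (a), (20) gives $\|\mathbf v\|\le C\gamma\tau\sqrt n$, and both claims follow.

In case (b), $\mathbf u$ and $\mathbf v$ have bounded entries. Put $h=\tau^{2/3}$. By (20), at most $Cnh$ indices have $|z_i/R-t_i|>h$. For any other index, $|v_i|$ is at most the mass that the finite measure $\ell''$ gives to $[R(t_i-h),R(t_i+h)]$. Since $nh\gg\log n$, every interval of length $2h$ contains at most $Cnh$ of the $t_i$. Therefore $\|\mathbf v\|_1\le Cnh$.

It follows that $\mathbf v/C$ lies in the convex hull of the vectors in $\{-1,0,1\}^n$ with at most $\lceil nh\rceil$ nonzero entries. A union bound over these vectors bounds the left side of (22) by
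$$C\sqrt{nh}\,\big(\sqrt k+\sqrt{nh\log n}\big)=Cn\big(\sqrt h\,\zeta+h\sqrt{\log n}\big).$$
This is $o(\zeta n)$, because $\kappa>3a/(4a+6)$.

**Step 5: the contradiction.** Since $|\Delta_k|\le\|\Delta\|_\Sigma/\tau\le R/2$, we have $w_k\ge R/2$. Also $Z_k=\tau\mathbf t+\sqrt{1-\tau^2}N$, so (21) and (22) give $|\langle Z_k,\mathbf u\rangle|\le C\zeta n$. Equation (19) for $j=k$ now yields
$$\lambda R\le C\tau\zeta.$$
For $k<j\le2k$ we have $w_j=\Delta_j$ and $\mu_j\ge c\tau^2$. So (19) gives
$$\frac{\|Z^\top\mathbf u\|}n\le\frac{\lambda\|\Delta\|_\Sigma}{\mu_{2k}}\le\frac{C\gamma\lambda R}\tau\le C\gamma\zeta.$$
By (21) and (22), the left side is at least $(c-C\gamma-o(1))\zeta$. This is impossible for small $\gamma$ and large $n$. ∎
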